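# Observer-based Attitude Tracking with Systematic Convergence: A Short Proof for the Sign-Corrected Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for Hashim's velocity-free unit-quaternion controller with prescribed performance. A counterexample shows that the theorem is false with its signs as printed. Once the signs of the attitude corrections are fixed, all its conclusions hold for all positive gains. The setting is continuous time, with exact attitude measurements, known inertia, bounded reference velocity and acceleration, and initial errors inside the performance envelopes. One scalar inequality handles the envelopes of both the observer and the controller. The rest is two energy balances and an integration by parts, with no composite Lyapunov function or matrix definiteness test.

## I. Introduction

Attitude tracking without a gyroscope requires damping to be generated from orientation measurements. A natural approach is to estimate the angular velocity and supply the estimate to a tracking law. The difficulty is that convergence of the observer may require a bounded body velocity, while the body velocity depends on the observer.

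Salcudean [2] introduced a quaternion observer for angular velocity. Separation properties were later obtained by Lyapunov strictification for a smooth quaternion observer [3], and on $\mathbb{SO}(3)$ for smooth [4] and hybrid [5] observers. Another approach obtains damping from an auxiliary quaternion [6]. Hashim [1] combined an observer and an auxiliary quaternion with the prescribed performance functions (PPFs) of [7]. His main result, Theorem 2 of [1], asserts boundedness and convergence of the closed loop and rests on an observer result, Theorem 1 of [1].

The proof in [1] adds a cross term to the observer energy, forms a composite Lyapunov function, and tests four matrices for definiteness. It uses gain restrictions absent from the theorems, including $k_o\ge\ell_o$ and $k_\beta\ge2\ell_a$. The second is violated by the simulation in [1]. It also uses a bound on the body velocity before one has been established. Finally, the printed attitude corrections push the errors away from zero, so the statement itself needs a correction.

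The contributions of this work are as follows.

1. A scalar inequality (Lemma 1) controls the PPF terms for every positive gain.
2. It gives a short proof of all conclusions of Theorem 2 of [1] for the sign-corrected laws, with exact measurements, a bounded reference and finite initial transformed errors. Boundedness of the body velocity is derived rather than assumed.
3. A counterexample shows that the sign correction cannot be omitted.

The design and, up to weights, the two energies come from [1]. The skew-symmetric form of the velocity error equation appears in [5]. The product integrated by parts below is the familiar cross term of [1], [4], [5], used here only to bound an integral. Proving boundedness first, as is also indicated in [5], and then treating the observer error as an integrable input is standard for cascades [8]. What is added is Lemma 1 and its use to run this cascade argument without gain conditions.

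Section II states the problem and Section III proves the scalar inequality. Section IV treats the observer and the controller, Section V gives the counterexample, and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

For unit quaternions $Q=[q_0,q^\top]^\top\in\mathbb S^3$, let $\odot$ denote the product and $Q^{-1}=[q_0,-q^\top]^\top$ the inverse. Write $[x]_\times y=x\times y$, $\overline x=[0,x^\top]^\top$, and

$$\mathcal R_Q=(q_0^2-\|q\|^2)\mathbf I_3+2qq^\top+2q_0[q]_\times\in\mathbb{SO}(3).$$

Note that $\mathcal R_Qq=\mathcal R_Q^\top q=q$ and $\mathcal R_{-Q}=\mathcal R_Q$.

We say that $Q$ has *rate* $\nu$ if $\dot Q=\frac12Q\odot\overline\nu$. If $A$ and $B$ have rates $a$ and $b$, the product rule shows that $X=A^{-1}\odot B$ has rate

$$\nu=b-\mathcal R_X^\top a,\qquad\text{and}\qquad \frac{d}{dt}(\mathcal R_X^\top v)=(\mathcal R_X^\top v)\times\nu+\mathcal R_X^\top\dot v \tag{1}$$

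for any vector signal $v$.

Barbalat's lemma is used in the following form [9]: a bounded signal in $\mathcal L_2[0,\infty)$ with bounded derivative tends to zero.

### B. Measurements and Dynamics

The rigid body obeys

$$\dot Q=\tfrac12Q\odot\overline\Omega,\qquad J\dot\Omega=J\Omega\times\Omega+\tau, \tag{2}$$

where $J=J^\top>0$ is known. As in the proofs of [1], the attitude $Q$ is reconstructed exactly and $\Omega$ is not measured. The reference $Q_d$ has rate $\Omega_d$.

**Assumption 1.** $\Omega_d$ and $\dot\Omega_d$ are bounded.

Given estimates $\hat Q,\hat\Omega$ and an auxiliary quaternion $Q_a$, define

$$\tilde Q_o=\hat Q^{-1}\odot Q,\qquad \tilde Q_c=Q_d^{-1}\odot Q,\qquad \tilde Q_a=Q_a^{-1}\odot\tilde Q_c .$$

Write $\tilde Q_\star=[\tilde q_{\star0},\tilde q_\star^\top]^\top$ and $\mathcal R_\star=\mathcal R_{\tilde Q_\star}$, and set

$$u_o=\mathcal R_o^\top\hat\Omega,\qquad u_c=\mathcal R_c^\top\Omega_d,\qquad \tilde\Omega_o=\Omega-u_o,\qquad \tilde\Omega_c=\Omega-u_c .$$

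One calculation covers both velocity errors. Suppose that $\omega=\Omega-u$ and

$$J\dot u=Ju\times u+J(u\times\omega)+\tau+F. \tag{3}$$

Subtract (3) from (2) and use $J\Omega\times\Omega-Ju\times u=J\Omega\times\omega+J\omega\times u$. This gives

$$J\dot\omega=S(u)\omega-F,\qquad S(u)=[J\Omega]_\times-[u]_\times J-J[u]_\times . \tag{4}$$

The matrix $S(u)$ is skew-symmetric, so $\frac{d}{dt}\frac12\omega^\top J\omega=-\omega^\top F$.

## III. Guaranteed Performance

For $\star=o,a$, choose $s_\star(t)\in\{\pm1\}$ with $s_\star\tilde q_{\star0}\ge0$. Let $s_c\in\{\pm1\}$ be any constant. For all three indices put

$$p_\star=s_\star\tilde q_\star,\qquad e_\star=1-s_\star\tilde q_{\star0},\qquad\text{so that}\qquad \|p_\star\|^2=e_\star(2-e_\star).$$

Thus $e_c\in[0,2]$. For $\star=o,a$ we have $e_\star=1-|\tilde q_{\star0}|\in[0,1]$, as in Algorithm 1 of [1], and hence $e_\star\le\|p_\star\|^2\le2e_\star$.

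If $\tilde Q_\star$ has rate $\nu$, then

$$2\dot e_\star=p_\star^\top\nu,\qquad 2\dot p_\star=(1-e_\star)\nu+p_\star\times\nu . \tag{5}$$

The second identity holds on intervals where $s_\star$ is constant. The first holds almost everywhere even if $s_\star$ changes, because the derivatives of $\tilde q_{\star0}$ and $|\tilde q_{\star0}|$ vanish almost everywhere on $\{\tilde q_{\star0}=0\}$.

For the rest of this section, fix $\star\in\{o,a\}$ and drop the subscript. Given positive constants $\xi^0,\xi^\infty,\ell,\delta$, the PPF and the transformed error are

$$\xi(t)=(\xi^0-\xi^\infty)\exp(-\ell t)+\xi^\infty,\qquad E=\frac12\ln\frac{\delta+e/\xi}{\delta-e/\xi}.$$

Here $\delta$ is the common value $\underline\delta=\overline\delta$ of [1]. Equivalently, $e=\delta\xi\tanh E$, so $E$ is finite exactly when $e$ lies inside the envelope $e<\delta\xi$. Define

$$\Delta=\frac{\partial E}{\partial e}=\frac{\cosh^2E}{\delta\xi},\qquad g=E\Delta\ge0,\qquad \rho=-\frac{\dot\xi}{\xi}.$$

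Then

$$\dot E=\Delta(\dot e+\rho e). \tag{6}$$

Since $\xi\ge\min\{\xi^0,\xi^\infty\}$, the function $\rho$ decays exponentially, and $\Delta$ and $g$ are bounded whenever $E$ is.

**Lemma 1.** *Suppose that $\tilde Q$ has rate*

$$\nu=\omega-k(g+1)p \tag{7}$$

*for some signal $\omega$ and constant $k>0$. Then*

$$2\dot e\le p^\top\omega-k\|p\|^2,\qquad \frac{d}{dt}E^2\le g\,p^\top\omega-kE^2+\frac{\rho^2}{k}. \tag{8}$$

*Proof.* By (5), $2\dot e=p^\top\omega-k(g+1)\|p\|^2$, which gives the first inequality. By (6) and $\|p\|^2\ge e$,

$$\frac{d}{dt}E^2=2g(\dot e+\rho e)\le g\,p^\top\omega-k\,ge+e\,(2\rho g-kg^2).$$

Now use $ge=E\sinh E\cosh E\ge E^2$, together with $2\rho g-kg^2\le\rho^2/k$ and $0\le e\le1$. ∎

The shrinking envelope therefore costs only the integrable term $\rho^2/k$, however small $k$ is.

**Remark 1 (solutions).** Solutions are locally absolutely continuous, keep the transformed errors finite, and satisfy the equations almost everywhere for measurable signs. The theorems apply to every maximal solution.

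Local solutions exist from every state inside the envelopes. Indeed, freezing the signs gives a locally Lipschitz system, whose solution is valid while $e_o,e_a\le1$. Both errors will have rates of the form (7), with $\omega$ independent of the signs. If $e=1$ initially, choose the sign with $p^\top\omega\le0$, and (8) gives $\dot e<0$.

A solution with bounded transformed errors, velocities and torque on a finite interval has bounded derivative. It thus has a limit inside the envelopes and can be continued.

## IV. Observer-based Controller with Guaranteed Convergence

### A. Full State Observer

With $\hat J=\mathcal R_oJ\mathcal R_o^\top$, consider

$$\begin{cases}
\dot{\hat Q}=\frac12\hat Q\odot\overline{\hat\Omega+W_\Omega},\\[2pt]
\hat J\dot{\hat\Omega}=\hat J\hat\Omega\times\hat\Omega+\mathcal R_o\tau+\hat J(\hat\Omega\times W_\Omega)+W_\tau,\\[2pt]
W_\Omega=k_o(g_o+1)p_o,\qquad W_\tau=\gamma_o(g_o+1)p_o .
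\end{cases} \tag{9}$$

The observer printed in [1] has $-\mathcal R_o\tilde q_o=-\tilde q_o$ in place of $p_o$. Thus (9) uses the same formulas, with the vector part taken from the representative of $\pm\tilde Q_o$ whose scalar part is nonpositive.

**Theorem 1.** *Consider (2) with a locally bounded torque and the observer (9). Let all design constants be positive and let $E_o(0)$ be finite.*

1. *$E_o$, $e_o$ and $\tilde\Omega_o$ are bounded on the interval of existence, by constants independent of the torque.*
2. *If $\Omega$ is defined and bounded on $[0,\infty)$, then so is $\hat\Omega$. Moreover, $\tilde\Omega_o\in\mathcal L_2$, the errors $E_o,e_o,\tilde q_o,\tilde\Omega_o$ tend to zero, and $\tilde q_{o0}\to\pm1$.*

*Proof.* The rotation $\mathcal R_o^\top$ fixes $W_\Omega$ and $W_\tau$. By (1), $\tilde Q_o$ has rate $\nu_o=\tilde\Omega_o-W_\Omega$, which has the form (7), and

$$J\dot u_o=J(u_o\times\nu_o)+Ju_o\times u_o+\tau+J(u_o\times W_\Omega)+W_\tau .$$

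This is (3) with $F=W_\tau$, so

$$J\dot{\tilde\Omega}_o=S(u_o)\tilde\Omega_o-\gamma_o(g_o+1)p_o. \tag{10}$$

Adding the two inequalities (8) to the energy balance of (10) cancels the terms in $p_o^\top\tilde\Omega_o$:

$$V_o=E_o^2+2e_o+\frac{\tilde\Omega_o^\top J\tilde\Omega_o}{2\gamma_o},\qquad \dot V_o\le-k_o\|p_o\|^2+\frac{\rho_o^2}{k_o}. \tag{11}$$

Since $\rho_o\in\mathcal L_2$, both $V_o$ and $\int\|p_o\|^2dt$ are bounded. This proves 1).

Now let $\Omega$ be bounded. Then $\hat\Omega=\mathcal R_o(\Omega-\tilde\Omega_o)$ is bounded and the solution is global. The rate $\nu_o$ is bounded and $\tilde q_o\in\mathcal L_2$, so $\tilde q_o\to0$ by Barbalat's lemma. Hence $e_o,E_o\to0$, $\tilde q_{o0}\to\pm1$, and $s_o$ is eventually constant.

From that time on, (5), (10) and $e_o\le\|p_o\|$ give

$$2\dot p_o=\tilde\Omega_o+O(\|p_o\|),\qquad \dot{\tilde\Omega}_o=O(\|\tilde\Omega_o\|+\|p_o\|).$$

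Therefore, for some constants $C$ and $C'$,

$$\frac{d}{dt}\,2p_o^\top\tilde\Omega_o\ \ge\ \|\tilde\Omega_o\|^2-C\|p_o\|\big(\|\tilde\Omega_o\|+\|p_o\|\big)\ \ge\ \tfrac12\|\tilde\Omega_o\|^2-C'\|p_o\|^2 .$$

Since $p_o^\top\tilde\Omega_o$ is bounded and $p_o\in\mathcal L_2$, integration gives $\tilde\Omega_o\in\mathcal L_2$. Its derivative is bounded, so $\tilde\Omega_o\to0$. ∎

**Remark 2.** Theorem 1 of [1] does not list boundedness of $\Omega$ as a hypothesis, although its proof uses it. For the observer alone it is necessary, because $\|\Omega\|\le\|\hat\Omega\|+\|\tilde\Omega_o\|$. In closed loop it is proved below.

### B. Observer-based Controller

Consider the control law

$$\begin{cases}
\dot Q_a=\frac12Q_a\odot\overline{\beta_a},\qquad \beta_a=k_\beta(g_a+1)p_a,\\[2pt]
W_c=k_w(g_ap_a+p_c),\\[2pt]
\tau=-W_c-k_c(u_o-u_c)+u_c\times Ju_c+J\mathcal R_c^\top\dot\Omega_d .
\end{cases} \tag{12}$$

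The law printed in [1] has $-\tilde q_a$ and $-\tilde q_c$ in place of $p_a$ and $p_c$. The choice $s_c=-1$ leaves the second of these unchanged.

**Theorem 2.** *Consider the closed loop (2), (9), (12) under Assumption 1. Let all design constants be positive. From any initial state with $E_o(0)$ and $E_a(0)$ finite, every solution exists on $[0,\infty)$, and:*

1. *$E_o,E_a,e_o,e_a,\Omega,\hat\Omega$ and $\tau$ are bounded. In particular, $e_\star(t)<\delta_\star\xi_\star(t)$ for $\star=o,a$ and all $t\ge0$.*
2. *$E_a,e_a,\tilde\Omega_c,\tilde q_a,\tilde q_c$ tend to zero, $\tilde q_{a0}\to\pm1$, and $\tilde q_{c0}\to\pm1$. The observer errors converge as in Theorem 1.*

*Proof.* By (1), $\tilde Q_c$ has rate $\tilde\Omega_c$, and $\tilde Q_a$ has rate $\tilde\Omega_c-\beta_a$, which has the form (7). Also,

$$J\dot u_c=J(u_c\times\tilde\Omega_c)+J\mathcal R_c^\top\dot\Omega_d .$$

Eliminating the last term by (12) gives (3) with $F=W_c+k_c(u_o-u_c)$. Hence

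$$J\dot{\tilde\Omega}_c=S(u_c)\tilde\Omega_c-k_w(g_ap_a+p_c)-k_c(\tilde\Omega_c-\tilde\Omega_o). \tag{13}$$

Put

$$V_c=E_a^2+2e_c+\frac{\tilde\Omega_c^\top J\tilde\Omega_c}{2k_w},\qquad f=\frac{\rho_a^2}{k_\beta}+\frac{k_c}{2k_w}\|\tilde\Omega_o\|^2 .$$

Add the second inequality in (8), the identity $2\dot e_c=p_c^\top\tilde\Omega_c$, and the energy balance of (13). The terms in $p_a$ and $p_c$ cancel. Using $2\tilde\Omega_c^\top\tilde\Omega_o\le\|\tilde\Omega_c\|^2+\|\tilde\Omega_o\|^2$, we obtain

$$\dot V_c\le-k_\beta E_a^2-\frac{k_c}{2k_w}\|\tilde\Omega_c\|^2+f. \tag{14}$$

This inequality is used twice.

*First, $f$ is bounded*, by part 1) of Theorem 1. Let $c=\min\{k_\beta,\,k_c/\lambda_{\max}(J)\}$. Since $e_c\le2$, (14) gives $\dot V_c\le-c(V_c-4)+f$, and so

$$V_c\le\max\{V_c(0),\ 4+\sup f/c\}.$$

Thus $E_a$ and $\tilde\Omega_c$ are bounded. By Assumption 1, so are $\Omega$, $\hat\Omega$ and $\tau$. The solution is global by Remark 1, which proves 1).

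*Second, $f$ is integrable*, because part 2) of Theorem 1 now applies. Integrating (14) gives $E_a,\tilde\Omega_c\in\mathcal L_2$. Their derivatives are bounded by (5), (6) and (13), so both tend to zero. Consequently $e_a,g_a,\tilde q_a\to0$ and $\tilde q_{a0}\to\pm1$.

Finally, (13) now shows that $J\dot{\tilde\Omega}_c+k_wp_c\to0$. Integrating over $[t,t+1]$ gives $\int_t^{t+1}p_c\to0$. Since $\dot p_c\to0$ by (5), it follows that $p_c\to0$. Hence $\tilde q_c\to0$ and, by continuity, $\tilde q_{c0}\to\pm1$. ∎

## V. Counterexample for the Printed Signs

**Proposition 1.** *Let $\delta_\star=\xi_\star^0=1>\xi_\star^\infty$ for $\star=o,a$. Use the laws as printed in [1], with $e_\star=1-\tilde q_{\star0}$. For every choice of positive gains, Theorems 1 and 2 of [1] each fail for some initial state satisfying their hypotheses.*

*Proof.* While $E_\star$ is finite we have $e_\star<1$. The scalar parts therefore stay positive and $s_o=s_a=1$. Take $s_c=1$. The printed laws are then (9) and (12) with $k_o,\gamma_o,k_\beta,k_w$ negated, and the rate (7) becomes $\omega+k(g+1)p$. Since $\rho\ge0$, (5) and (6) give

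$$2\dot e\ge p^\top\omega,\qquad \frac{d}{dt}E^2\ge g\,p^\top\omega .$$

By (10) with $\gamma_o$ negated, the function

$$H_o=E_o^2+2e_o-\frac{\tilde\Omega_o^\top J\tilde\Omega_o}{2\gamma_o}$$

is nondecreasing. If $\tilde\Omega_o(0)=0$ and $0<e_o(0)<1$, then $E_o^2+2e_o\ge H_o(0)>0$ for as long as the solution exists. This contradicts Theorem 1 of [1].

Next, initialize the observer exactly, so that its errors remain zero. By (13) with $k_w$ negated, the function

$$H_c=E_a^2+2e_c-\frac{\tilde\Omega_c^\top J\tilde\Omega_c}{2k_w}$$

is nondecreasing. Take $\tilde\Omega_c(0)=0$ and $\tanh2<e_a(0)<1$. Then $E_a^2\ge H_c-4\ge E_a(0)^2-4>0$ for as long as the solution exists. This contradicts Theorem 2 of [1]. ∎

## VI. Conclusion

With its attitude corrections signed as in (9) and (12), the design of [1] achieves the stated boundedness and convergence for all positive gains, given exact measurements, a bounded reference and initial errors inside the envelopes. Lemma 1 reduces each envelope to an integrable perturbation. The single inequality (14) then yields first boundedness and afterwards convergence. As in the theorems of [1], the envelopes constrain the observer and auxiliary errors. Measurement noise and the sampled implementation are outside the scope of these results.
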